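\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}[1]{\mathbf{1}\{#1\}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Mhat}{\widehat{\M}}
\newcommand{\Dhat}{\widehat{\D}}
\newcommand{\TV}{d_{\mathsf{TV}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\lo}{\mathsf{L}}
\newcommand{\hi}{\mathsf{H}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{On the Robustness of Mechanism Design\\ when a Constant Fraction of the Agents is Corrupted}
\author{Claude}
\date{Autonomous unpublished manuscript}

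\begin{document}
\maketitle

\begin{abstract}
General robustness theorems for revenue maximization need the error in each agent's prior to vanish as the number of agents $n$ grows. We show that a constant error per agent can be tolerated, even when an adversary chooses it after seeing all the types. In any downward-closed environment with a product prior on finite type spaces, every DSIC mechanism can be turned into an exactly DSIC mechanism that keeps a $1-\eta$ fraction of its revenue and loses only a \emph{constant} for each corrupted agent. The constant depends on $\eta$ and on the smallest probability of a type, but not on $n$, the number of items, or the feasibility constraints. Changing the mechanism is necessary: one corrupted agent can cost every optimal mechanism $\Omega(n)$. We prove versions for BIC mechanisms, for continuous types, and, with approximate incentives, for type spaces of unrestricted size. The proofs clean the bids with an exponentially tilted noise operator, bound the influence of the agents on the cleaning by entropy dissipation, and remove the remaining influence by a Doeblin minorization. As applications, we (i) obtain one mechanism that is nearly optimal for all product priors within a small constant total variation distance per agent; (ii) learn exactly DSIC mechanisms with small revenue loss per agent from a number of samples independent of $n$; (iii) show that correlating the agents through a Markov Random Field of small weighted degree $\Delta$ changes the optimal DSIC revenue by a factor of $1\pm O(\sqrt{\Delta})$, for every $n$.
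\end{abstract}

\section{Introduction}\label{sec:intro}

A revenue-maximizing mechanism is tuned to a prior, and a prior is at best an estimate. One would therefore like a mechanism that is designed for a distribution $\D$ and performs well under every nearby distribution $\Dhat$. Makur, Mertzanidis, Psomas and Terzoglou~\cite{MMPT23}, extending Brustle, Cai and Daskalakis~\cite{BCD20}, show that every Dominant Strategy Incentive Compatible (DSIC) mechanism has this property when ``nearby'' refers to the total variation (TV) distance between the joint distributions. They prove an approximate analogue for Bayesian Incentive Compatible (BIC) mechanisms.

In a large market this is a very demanding notion of closeness, because TV distance counts a profile with one wrong type as entirely wrong. If each of $n$ independent priors is off by one percent, the joint distance tends to $1$ and the guarantees become vacuous. What a designer wants is that \emph{being wrong about a small share of the market costs a small share of the revenue}, whatever the size of the market.

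There are two obstacles. First, optimal mechanisms do not have this property. One bid can change the prices of all the other agents, and we give an instance in which every optimal mechanism loses a constant fraction of its revenue to one corrupted agent. Second, the usual remedy of robust statistics, which is to clean the data before using it, conflicts with truthfulness. An agent whose bid affects how the other bids are cleaned can use it to change her own prices.

We show that both obstacles can be overcome, by a transformation that applies to an arbitrary mechanism.

\paragraph{Our Contributions.}
There are $n$ agents with values in $[0,1]$ in a downward-closed environment, such as a combinatorial auction with arbitrary valuations. The designer holds a product prior $\D$ under which each type has probability at least $\rho$. We measure her error by the Hamming--Wasserstein distance $W(\D,\Dhat)$. This is the least expected number of types that an adversary, who sees the whole profile, must rewrite to turn $\D$ into $\Dhat$. The distribution $\Dhat$ may be arbitrarily correlated.

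Our main result (\textbf{Theorem~\ref{thm:dsic}}) is that \emph{each corrupted agent costs only a constant}. For every DSIC and ex-post individually rational (ex-post IR) mechanism $\M$ and every $\eta\in(0,1]$, there is a DSIC and ex-post IR mechanism $\Mhat$ such that
\[
\Rev(\Mhat,\Dhat)\ \ge\ (1-\eta)\Rev(\M,\D)-\widetilde O\Big(\frac{1}{\rho\eta^2}\Big)\,W(\D,\Dhat)\qquad\text{for all }\Dhat,
\]
where $\widetilde O$ hides a factor logarithmic in $1/(\rho\eta)$. Thus corrupting an $\varepsilon$ fraction of the agents costs $\widetilde O((\varepsilon/\rho)^{1/3})$ per agent. For fixed $\rho$, almost all of the revenue survives $k$ corruptions whenever $k=o(\Rev(\M,\D))$. This threshold cannot be improved in general, since $k$ agents may themselves account for $\Omega(k)$ revenue. The cost per corruption must be $\Omega(1/\eta)$, and the result is false for general correlated $\D$ (\textbf{Proposition~\ref{prop:lower}}).

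We then prove a BIC counterpart (\textbf{Theorem~\ref{thm:bic}}). Every BIC mechanism can be transformed so that, under any corruption of a $\mathrm{poly}(\rho\eta)$ fraction of the agents, it loses at most $\eta$ per agent and the average gain from misreporting is at most $\eta$. Two further results remove the parameter $\rho$. For $d$-dimensional linear valuations with log-Lipschitz densities we retain exact DSIC (\textbf{Theorem~\ref{thm:cont}}). For finite type spaces of any size, we make the revenue loss and the ex-post regret $\widetilde O(\varepsilon^{1/4})$ per agent on average, with no other parameter in the bound (\textbf{Theorem~\ref{thm:free}}).

Section~\ref{sec:apps} gives three applications. One mechanism competes with the optimum of every product prior that is within a small constant TV distance per agent (\textbf{Corollary~\ref{cor:product}}). A number of samples independent of $n$ suffices to learn an exactly DSIC mechanism with small loss per agent (\textbf{Corollary~\ref{cor:learn}}). Finally, DSIC revenue maximization for agents correlated through a Markov Random Field (MRF) reduces to the independent case, and conversely, with a multiplicative loss that depends only on the weighted degree (\textbf{Theorem~\ref{thm:mrf}}).

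All of these results are information-theoretic. We do not claim that the transformations run in polynomial time.

\paragraph{Related Work.}
The closest papers are~\cite{MMPT23,BCD20}. The DSIC theorem of~\cite{MMPT23} loses $O(V\,\TV(\D,\Dhat))$, where the range $V$ of the objective is of order $n$ for revenue. It allows a correlated $\D$ and any bounded objective. We assume more about both, and obtain robustness over a far larger set of distributions. For $m$ items and product priors with TV error $\varepsilon$ per agent,~\cite{BCD20} give an $O(n^2m\varepsilon)$-BIC mechanism that loses $O(n^2m\varepsilon+nm\sqrt{n\varepsilon})$. Their incentive guarantee holds for every type, while ours holds on average, but their revenue bound is vacuous unless $\varepsilon=O(1/n)$. The single-item guarantees of~\cite{GJZ21} likewise depend on the sum of the agents' errors. Other robustness and continuity results concern one buyer~\cite{BS11,HN25} or particular simple mechanisms~\cite{CD17,DK19}. Arsenis, Drosis and Kleinberg~\cite{ADK20} study single-parameter auctions in which some priors are wrong. They show that Myerson's auction is guaranteed to match the optimal revenue from the remaining bidders precisely in matroid environments. Our adversary is that of the strong contamination model of robust statistics~\cite{DK23}.

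Several of our tools have well-known origins. Running a mechanism on surrogate types is standard in Bayesian reductions~\cite{HKM11,DW12}. There each surrogate depends on one agent's bid; ours depend on all the bids. Our tilt is the exponential mechanism of~\cite{MT07}, with a base measure that depends on the bids. Differential privacy has been linked to robustness~\cite{DL09} and to approximate and exact truthfulness~\cite{MT07,NST12,HK12,KPRU14}. The usual privacy analysis does not apply here, because revenue can have sensitivity $\Omega(n)$. Our rule for excluding agents uses Doeblin's minorization~\cite{Doe38}, and can be viewed as a distributional form of consensus estimates and cross-checking~\cite{GH03,HH13}. Entropy dissipation along a Markov semigroup is classical; see, e.g.,~\cite{BT06}.

\section{Preliminaries}\label{sec:prelims}

Each agent $i\in[n]$ has a type in a set $\T_i$, and $\T=\times_i\T_i$. Type sets are finite, except in Theorem~\ref{thm:cont}. Type $a\in\T_i$ has value $v_i(a,x)\in[0,1]$ for an allocation $x$, and utilities are quasi-linear. The environment is \emph{downward-closed}: for every allocation $x$ and every set $S$ of agents, there is an allocation that every type of every agent in $S$ values as it values $x$, and that all other agents value at zero. We say that the latter agents are \emph{excluded}. In a combinatorial auction, one excludes an agent by withholding her items.

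Throughout, $\D=\times_i\D_i$ is a product distribution with $\D_i(a)\ge\rho>0$ for all $i$ and $a\in\T_i$. In particular, $|\T_i|\le1/\rho$. Logarithms are natural.

\paragraph{Incentive Constraints.}
A mechanism $\M$ maps each bid profile $t$ to a random allocation and expected payments $p_i(t)$. We write $u_i(a;t)$ for the expected utility of type $a$ of agent $i$ when the bids are $t$. As in~\cite{MMPT23}, all constraints are in expectation over the coins of the mechanism. The mechanism is \emph{ex-post IR} if $u_i(t_i;t)\ge0$ for all $i,t$. The \emph{ex-post regret} of $i$ at $t$ is $\max_r u_i(t_i;r,t_{-i})-u_i(t_i;t)$, and the mechanism is \emph{DSIC} if this is always zero. The total interim regret under a distribution $P$ is
\[
\Reg(\M,P)=\sum_i\ \max_{\sigma_i:\T_i\to\T_i}\ \E_{t\sim P}\big[u_i(t_i;\sigma_i(t_i),t_{-i})-u_i(t_i;t)\big],
\]
and $\M$ is \emph{BIC} for $P$ if $\Reg(\M,P)=0$.

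\paragraph{The Objective.}
Let $\Rev(\M,t)=\sum_ip_i(t)$ and $\Rev(\M,P)=\E_{t\sim P}\Rev(\M,t)$. Let $\OPT(P)$ be the supremum of $\Rev(\M,P)$ over DSIC and ex-post IR mechanisms. We take payments to be nonnegative, so ex-post IR gives $p_i\in[0,1]$. For DSIC mechanisms this loses nothing. Indeed, if $\inf_rp_i(r,t_{-i})=-c<0$, then every type has utility at least $c$ against $t_{-i}$, and all these payments can be raised by $c$.

\paragraph{Statistical Distances.}
Let $d_H(t,t')$ be the number of coordinates in which $t$ and $t'$ differ. Lipschitz constants of functions on $\T$ refer to $d_H$.

\begin{definition}[Hamming--Wasserstein Distance]
For distributions $P,Q$ on $\T$, $W(P,Q)$ is the infimum of $\E\,d_H(t,t')$ over all couplings of $t\sim P$ and $t'\sim Q$.
\end{definition}

We have $\TV\le W\le n\,\TV$, and for product distributions $W(P,Q)=\sum_i\TV(P_i,Q_i)$. We use the following standard facts.

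\begin{lemma}\label{lem:facts}
Let $P,Q$ be distributions on $\T$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\Phi$ is $C$-Lipschitz, then $\E_Q\Phi\ge\E_P\Phi-C\,W(P,Q)$.
\item (Marton~\cite{Mar96}.) $W(\D,Q)\le\sqrt{n\,\KL(Q\|\D)/2}$.
\item On any finite set, if $Q\propto gP$ with $g>0$, then $\TV(P,Q)\le\E_P|g-1|$.
\end{enumerate}
\end{lemma}

Part (a) is the easy direction of Kantorovich duality. For (c), note that $2\TV(P,Q)\le\E_P|g-1|+|\E_Pg-1|$. Finally, let $\psi(u)=u-1-\log u$, which is convex and nonnegative. For $u>0$ and $\tau\in(0,1]$,
\begin{equation}\label{eq:psi}
|u-1|\le\frac{\tau}{2}+\frac{2\psi(u)}{\tau}.
\end{equation}
To see this, take $x=\pm\tau/2$. The inequality $\psi((1-x)u)\ge0$ rearranges to $\psi(u)\ge x(u-1)+x+\log(1-x)$, and $x+\log(1-x)\ge-x^2$ for $|x|\le1/2$.

\section{Robustness of Mechanisms Under Adversarial Corruption}\label{sec:robust}

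We first develop three lemmas and then derive the robustness theorems from them. Proofs not given here appear in Appendix~\ref{app:robust}.

A \emph{kernel} $K(y\mid t)$ is a randomized map from bid profiles $t\in\T$ to surrogate profiles $y\in\T$. The first lemma shows that \emph{any} kernel can be placed in front of a mechanism without harming incentives, if we are willing to exclude some agents.

\begin{definition}[Filtered Mechanism]\label{def:filter}
Given a kernel $K$, let
\[
\mu_i(y_{-i}\mid t_{-i})=\min_{a\in\T_i}K(a,y_{-i}\mid a,t_{-i}),\qquad
\delta_K(t)=\sum_i\Big(1-\sum_{y_{-i}}\mu_i(y_{-i}\mid t_{-i})\Big).
\]
On bids $t$, the mechanism $\M^K$ draws $y\sim K(\cdot\mid t)$ and runs $\M$ on $y$. Each agent $i$ with $y_i=t_i$ is \emph{served} with probability $\mu_i(y_{-i}\mid t_{-i})/K(y\mid t)\le1$. Served agents get the allocation and payment of $\M(y)$. All others are excluded and pay nothing.
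\end{definition}

\begin{lemma}\label{lem:filter}
In $\M^K$, type $a$ of agent $i$ who bids $r$ against $t_{-i}$ has utility and payment
\[
\sum_{y_{-i}}\mu_i(y_{-i}\mid t_{-i})\,u_i(a;r,y_{-i})\qquad\text{and}\qquad\sum_{y_{-i}}\mu_i(y_{-i}\mid t_{-i})\,p_i(r,y_{-i}),
\]
where $u_i,p_i$ refer to $\M$. Hence $\M^K$ inherits each of DSIC and ex-post IR from $\M$. The expected number of excluded agents is $\delta_K(t)$, which is a convex function of $K$.
\end{lemma}

\begin{proof}
The probability that $i$ is served and the other surrogates are $y_{-i}$ equals $\mu_i(y_{-i}\mid t_{-i})$, whatever she bids. This gives the two formulas and the meaning of $\delta_K$. The weights are nonnegative and do not depend on $r$, so the constraints of $\M$ carry over. Each $\mu_i$ is a minimum of linear functions of $K$, so $\delta_K$ is convex.
\end{proof}

It remains to find a kernel that repairs corrupted profiles and excludes few agents. We build it from the noise operator $N_s$, which acts independently on each coordinate by
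\[
N_s(c\mid a)=e^{-s}\I{c=a}+(1-e^{-s})\D_i(c),\qquad a,c\in\T_i .
\]
We use the same symbol for its action on any set of coordinates, and write $PN_s$ for the law of a sample from $P$ after noise. These operators form a semigroup that is reversible with respect to $\D$. For $\gamma\in(0,1]$,
\begin{equation}\label{eq:floor}
N_\gamma(c\mid a)\ge\tfrac{\gamma}{2}\D_i(c)\ge\tfrac{\gamma\rho}{2}.
\end{equation}

The second lemma concerns a distribution with small relative entropy from a product distribution. After a random amount of noise, most coordinates have nearly their product law, even conditionally on all the other coordinates.

\begin{lemma}\label{lem:dissipation}
Let $P$ and $B$ have full support on $\T$, with $B$ a product distribution. Let $P_s=PN_s$ and $B_s=BN_s=\times_iB_{s,i}$, and define
\[
\ell_{i,s}(c,y_{-i})=\frac{P_s(y_i=c\mid y_{-i})}{B_{s,i}(c)},\qquad
\En_{i,s}(y_{-i})=\sum_c\D_i(c)\,\psi\big(\ell_{i,s}(c,y_{-i})\big).
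\]
If $s$ is uniform on $[0,\gamma]$, then $\E_s\sum_i\E_{y\sim P_s}\En_{i,s}(y_{-i})\le\KL(P\|B)/\gamma$.
\end{lemma}

\begin{proof}
The generator of $N_s$ is $\mathcal Lf(y)=\sum_i\sum_c\D_i(c)(f(c,y_{-i})-f(y))$. With $h=P_s/B_s$,
\[
-\frac{d}{ds}\KL(P_s\|B_s)=\E_{B_s}[\mathcal Lh]-\E_{P_s}[\mathcal L\log h]
=\sum_i\sum_c\D_i(c)\,\E_{y\sim P_s}\psi\Big(\frac{h(c,y_{-i})}{h(y)}\Big).
\]
Fix $i$ and $y_{-i}$, and write $\ell(c)=\ell_{i,s}(c,y_{-i})$. The argument of $\psi$ equals $\ell(c)/\ell(y_i)$. Given $y_{-i}$, the coordinate $y_i$ has law $B_{s,i}(\cdot)\ell(\cdot)$, so this ratio has conditional mean $\ell(c)$. By Jensen's inequality, the right side is at least $\sum_i\E_{P_s}\En_{i,s}$. Now integrate over $[0,\gamma]$ and use $\KL\ge0$.
\end{proof}

Our kernel adds noise twice. The first round is tilted towards profiles on which a given function $F$ is large, and this undoes the corruption. The second round hides the dependence of the tilt on individual bids.

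\begin{definition}[Tilted Kernel]\label{def:tilt}
Let $F:\T\to\mathbb R$, $\gamma\in(0,1]$ and $\lambda>0$, and let $s$ be uniform on $[0,\gamma]$. Put $\widetilde F(z)=\E_s\E_{y\sim N_s(\cdot\mid z)}F(y)$ and
\[
Z(t)=\sum_zN_\gamma(z\mid t)e^{\lambda\widetilde F(z)},\qquad P^t(z)=\frac{N_\gamma(z\mid t)e^{\lambda\widetilde F(z)}}{Z(t)},\qquad K_s(\cdot\mid t)=P^tN_s .
\]
The \emph{tilted kernel} with parameters $(F,\gamma,\lambda)$ is $K=\E_sK_s$. We write $\Phi(t)=\lambda^{-1}\log Z(t)$ and $\kappa(t)=\KL(P^t\|N_\gamma(\cdot\mid t))$.
\end{definition}

The third lemma is the main one. It makes no assumption on the sensitivity of $F$.

\begin{lemma}\label{lem:tilt}
The tilted kernel has the following properties, for every $t\in\T$ and with $y\sim K(\cdot\mid t)$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\E F(y)=\Phi(t)+\kappa(t)/\lambda$, and $0\le\kappa(t)\le\lambda(\max F-\min F)$.
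\item $\E_\D\Phi\ge\E_\D F$, and $\Phi$ is $\lambda^{-1}\log\frac{2}{\gamma\rho}$-Lipschitz.
\item For all functions $\varphi_i:\T_{-i}\to[0,1]$,
\[
\sum_i\sum_{y_{-i}}\mu_i(y_{-i}\mid t_{-i})\varphi_i(y_{-i})\ge(1-10\gamma)\sum_i\E\,\varphi_i(y_{-i})-\frac{16\kappa(t)}{\rho\gamma^2}.
\]
In particular, $\delta_K(t)\le10\gamma n+16\kappa(t)/(\rho\gamma^2)$.
\item For all functions $\varphi_i:\T\to[0,1]$, with $\bar\varphi_i(y_{-i})=\E_{c\sim\D_i}\varphi_i(c,y_{-i})$,
\[
\sum_i\E\big[\I{y_i\ne t_i}\varphi_i(y)\big]\le4\gamma\sum_i\E\,\bar\varphi_i(y_{-i})+4\kappa(t).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from $\kappa(t)=\lambda\E_{P^t}\widetilde F-\log Z(t)$ and $\E_{P^t}\widetilde F=\E F(y)$. The first claim of (ii) follows from Jensen's inequality and the stationarity of $\D$. The second holds because, by~\eqref{eq:floor}, changing one coordinate of $t$ changes each $N_\gamma(z\mid t)$ by a factor of at most $2/(\gamma\rho)$.

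For the remaining parts, apply Lemma~\ref{lem:dissipation} with $P=P^t$ and $B=N_\gamma(\cdot\mid t)$. Then $P_s=K_s(\cdot\mid t)$, and
\begin{equation}\label{eq:budget}
\E_s\sum_i\E_{P_s}\En_{i,s}\le\kappa(t)/\gamma .
\end{equation}
Fix $i$ and $s$, and define
\[
G(r,y_{-i})=\sum_{z_{-i}}N_\gamma(z_{-i}\mid t_{-i})\,N_s(y_{-i}\mid z_{-i})\,e^{\lambda\widetilde F(r,z_{-i})}.
\]
This function does not depend on the bid of $i$, and for every bid $a$,
\begin{equation}\label{eq:factor}
K_s(c,y_{-i}\mid a,t_{-i})=\frac{1}{Z(a,t_{-i})}\sum_rN_\gamma(r\mid a)N_s(c\mid r)\,G(r,y_{-i}).
\end{equation}
Let $w(y_{-i})=\sum_rN_\gamma(r\mid t_i)G(r,y_{-i})$, so that $P_s(y_{-i})=w(y_{-i})/Z(t)$.

We first show that the effect of a change of bid can be read off from the conditional law of $y_i$ at the bid $t_i$. Suppress the argument $y_{-i}$, and write $b_c=N_\gamma(c\mid t_i)$. By~\eqref{eq:factor} with $a=t_i$,
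\[
\ell_{i,s}(c)-1=\frac{e^{-s}b_c}{e^{-s}b_c+(1-e^{-s})\D_i(c)}\Big(\frac{G(c)}{w}-1\Big).
\]
Since $s\le\gamma\le1$, we have $b_c\ge(1-e^{-s})\D_i(c)$, so the first factor is at least $1/(1+e)>1/4$. Therefore
\begin{equation}\label{eq:key}
|G(c)/w-1|\le4\,|\ell_{i,s}(c)-1|\qquad\text{for all }c\in\T_i .
\end{equation}
Let $\chi(y_{-i})=(\max_cG(c)-\min_cG(c))/w$. If $\chi>0$, the maximum and the minimum occur at distinct types, each of probability at least $\rho$. So~\eqref{eq:key} and~\eqref{eq:psi}, with $\tau=\gamma$, give
\begin{equation}\label{eq:osc}
\chi\le4\gamma+\frac{8\,\En_{i,s}}{\rho\gamma}.
\end{equation}

Since $w$ is an average of the values $G(r)$, we have $(1-\chi)w\le G(r)\le(1+\chi)w$ for all $r$. Summing over $y_{-i}$ gives $Z(a,t_{-i})\le(1+\E_{P_s}\chi)Z(t)$ for every $a$. Keeping only the term $r=a$ in~\eqref{eq:factor}, with $c=a$, we get
\[
K_s(a,y_{-i}\mid a,t_{-i})\ge\frac{e^{-2\gamma}(1-\chi)^+}{1+\E_{P_s}\chi}\,P_s(y_{-i})\ge\big(1-2\gamma-\chi-\E_{P_s}\chi\big)P_s(y_{-i}).
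\]
The right side does not depend on $a$, so its average over $s$ is a lower bound on $\mu_i(y_{-i}\mid t_{-i})$. Using~\eqref{eq:osc} and $0\le\varphi_i\le1$,
\[
\sum_{y_{-i}}\mu_i(y_{-i}\mid t_{-i})\varphi_i(y_{-i})\ge(1-10\gamma)\,\E\,\varphi_i(y_{-i})-\frac{16}{\rho\gamma}\E_s\E_{P_s}\En_{i,s}.
\]
Summing over $i$ and applying~\eqref{eq:budget} proves (iii).

For (iv), let $c\ne t_i$. Then $B_{s,i}(c)=N_{\gamma+s}(c\mid t_i)\le2\gamma\D_i(c)$. By~\eqref{eq:psi} with $\tau=1$,
\[
P_s(y_i=c\mid y_{-i})\le4\gamma\,\D_i(c)\big(1+\psi(\ell_{i,s}(c))\big).
\]
So, given $s$ and $y_{-i}$, the expectation of $\I{y_i\ne t_i}\varphi_i(y)$ is at most $4\gamma\bar\varphi_i+4\gamma\En_{i,s}$. Now apply~\eqref{eq:budget}.
\end{proof}

\subsection{DSIC Mechanisms}

We prove a guarantee that holds profile by profile. The revenue of the new mechanism dominates a Lipschitz function whose mean is almost the original revenue.

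\begin{theorem}[Robustness for DSIC]\label{thm:dsic}
Let $\M$ be DSIC and ex-post IR, let $\eta\in(0,1]$, and let $C=\frac{4000}{\rho\eta^2}\log\frac{28}{\rho\eta}$. There are a DSIC and ex-post IR mechanism $\Mhat$ and a $C$-Lipschitz function $\Phi$ such that $\Rev(\Mhat,t)\ge\Phi(t)$ for all $t\in\T$, and $\E_\D\Phi\ge(1-\eta)\Rev(\M,\D)$. Consequently, for every distribution $\Dhat$ on $\T$,
\[
\Rev(\Mhat,\Dhat)\ge(1-\eta)\Rev(\M,\D)-C\,W(\D,\Dhat).
\]
\end{theorem}

\begin{proof}
Let $R(y)=\sum_ip_i(y)$ and $\bar R(y)=\sum_i\E_{c\sim\D_i}p_i(c,y_{-i})$. Both have mean $\Rev(\M,\D)$ under $\D$. Let $K$ be the tilted kernel with
\[
\gamma=\eta/14,\qquad\lambda=\rho\gamma^2/20,\qquad F=(1-10\gamma)R-4\gamma\bar R,
\]
and let $\Mhat=\M^K$. By Lemma~\ref{lem:filter}, $\Mhat$ is DSIC and ex-post IR.

Fix $t$ and let $y\sim K(\cdot\mid t)$. Lemma~\ref{lem:tilt}(iv), with $\varphi_i=p_i$, gives
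\[
\sum_i\E\,p_i(t_i,y_{-i})\ge\sum_i\E\big[\I{y_i=t_i}p_i(y)\big]\ge\E R(y)-4\gamma\,\E\bar R(y)-4\kappa(t).
\]
Combine this with the payment formula of Lemma~\ref{lem:filter} and with Lemma~\ref{lem:tilt}(iii) for $\varphi_i=p_i(t_i,\cdot)$:
\[
\Rev(\Mhat,t)\ge\E F(y)-4\kappa(t)-\frac{16\kappa(t)}{\rho\gamma^2}\ge\E F(y)-\frac{\kappa(t)}{\lambda}=\Phi(t).
\]
The last step is Lemma~\ref{lem:tilt}(i). By Lemma~\ref{lem:tilt}(ii), $\Phi$ is $C$-Lipschitz and $\E_\D\Phi\ge\E_\D F=(1-\eta)\Rev(\M,\D)$. The final claim follows from Lemma~\ref{lem:facts}(a).
\end{proof}

The parameter $\lambda$ is chosen so that the revenue gained by tilting pays for the agents that the tilt forces us to exclude. The proof uses only that revenue is a sum of terms in $[0,1]$, the $i$th of which is collected when agent $i$ is served. It therefore also applies to welfare, to consumer surplus, and to their convex combinations with revenue. If corrupted agents may send messages outside $\T_i$, the mechanism can read these as an arbitrary fixed type, and the revenue bound is unchanged.

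\subsection{BIC Mechanisms}

The optimal BIC revenue can exceed $\OPT(\D)$. To preserve it we must protect the interim utilities as well as the revenue. There are exponentially many profiles of deviations, and no single choice of $F$ accounts for all of them. We use the minimax theorem to reduce to a random deviation, which the kernel estimates from the noisy bids.

\begin{theorem}[Robustness for BIC]\label{thm:bic}
There is an absolute constant $c_0>0$ with the following property. Let $\M$ be ex-post IR and BIC for $\D$, let $\eta\in(0,1]$, and let $\varepsilon=(c_0\rho\eta)^{11}$. There is an ex-post IR mechanism $\Mhat$ such that, for every $\Dhat$ with $W(\D,\Dhat)\le\varepsilon n$,
\[
\Rev(\Mhat,\Dhat)\ge\Rev(\M,\D)-\eta n\qquad\text{and}\qquad\Reg(\Mhat,\Dhat)\le\eta n .
\]
\end{theorem}

By Markov's inequality, the $(\eta^{1/3},\eta^{1/3})$-BIC constraints of~\cite{MMPT23} then hold for all but an $\eta^{1/3}$ fraction of the agents. That is, with probability at least $1-\eta^{1/3}$ over her type, such an agent gains at most $\eta^{1/3}$ by lying. We have not optimized the exponent $11$.

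\subsection{Large Type Spaces}

We give two results that need no lower bound on the probability of a type. The first keeps exact incentives. It covers, for example, auctions with any number of items in which each agent wants one of $d$ publicly known bundles and has a private value for each.

\begin{theorem}[Continuous Types]\label{thm:cont}
Let $\T_i=[0,1]^d$ and $v_i(a,x)=\langle a,x_i\rangle$, where each allocation $x$ specifies vectors $x_i\in\mathbb R^d_{\ge0}$ with $\|x_i\|_1\le1$. Let $\D=\times_i\D_i$, where each $\D_i$ has a density whose logarithm is $\Lambda$-Lipschitz in $\ell_\infty$. For every DSIC and ex-post IR mechanism $\M$ and every $\eta\in(0,1]$, there is a DSIC and ex-post IR mechanism $\Mhat$ with
\[
\Rev(\Mhat,\Dhat)\ge\Rev(\M,\D)-\eta n-C'\,W(\D,\Dhat)\qquad\text{for all }\Dhat .
\]
Here $C'$ depends only on $d,\Lambda,\eta$, and is polynomial in $1/\eta$ for fixed $d,\Lambda$.
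\end{theorem}

The second result has no dependence on the type spaces, at the price of approximate incentives.

\begin{theorem}[Type Spaces of Any Size]\label{thm:free}
Let $\M$ be DSIC and ex-post IR, let $\varepsilon\in(0,1]$, and let $\gamma=(\varepsilon\log(e/\varepsilon))^{1/4}$. Whatever the value of $\rho>0$, there is an ex-post IR mechanism $\Mhat$ such that:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item at every profile, the ex-post regrets of the agents sum to at most $18\gamma n$;
\item $\Rev(\Mhat,\Dhat)\ge\Rev(\M,\D)-20\gamma n$ whenever $W(\D,\Dhat)\le\varepsilon n$.
\end{enumerate}
\end{theorem}

\paragraph{On the Limits of Robustness.}
One instance shows that several features of Theorem~\ref{thm:dsic} are necessary. For readability its values lie in $[0,3]$; dividing by $3$ puts it in our normalization.

\begin{proposition}\label{prop:lower}
For every $m\ge1$ there are a downward-closed environment with $m+1$ agents, a product prior $\D$ with $\rho=1/4$, and distributions $\D^0,\D^1$ with the following properties.
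\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\D=\frac12(\D^0+\D^1)$, each $\D^b$ arises from $\D$ by rewriting the type of one agent, and $\OPT(\D)=3+7m/4$.
\item If $\M$ is DSIC and ex-post IR and $\Rev(\M,\D)\ge\OPT(\D)-1/32$, then $\Rev(\M,\D^0)\le\OPT(\D)-m/8$.
\item $\OPT(\D^0)\ge2m$ and $\OPT(\D^1)\ge2m$.
\end{enumerate}
\end{proposition}

By (b), one corrupted agent costs every optimal mechanism a constant fraction of its revenue. Taking the largest $m$ with $\eta\,\OPT(\D)\le1/32$ shows that the constant in Theorem~\ref{thm:dsic} must be $\Omega(1/\eta)$ as $\eta\to0$. By (a) and (c), the theorem fails if the designer's prior is the correlated distribution $\D^1$, since one corruption turns it into $\D$ and lowers the optimum by $\Omega(m)$. These two parts also show that no mechanism is within $o(m)$ of optimal for both $\D^0$ and $\D^1$. So for general $\Dhat$, the benchmark cannot be replaced by $\OPT(\Dhat)$.

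We leave open the correct exponent of $1/\eta$ in Theorem~\ref{thm:dsic}, which lies between $1$ and $2$, and whether exact DSIC requires any dependence on $\rho$.

\section{Applications}\label{sec:apps}

When the true distribution is independent or weakly dependent, we can compete with its own optimum. In this section $\M$ is a DSIC and ex-post IR mechanism with $\Rev(\M,\D)\ge\alpha\,\OPT(\D)$, where $\alpha\in(0,1]$, and $\Mhat$ and $C$ are given by Theorem~\ref{thm:dsic}.

\subsection{Inaccurate Product Priors}

\begin{corollary}\label{cor:product}
For every product distribution $\Dhat$ on $\T$,
\[
\Rev(\Mhat,\Dhat)\ge\alpha(1-\eta)\OPT(\Dhat)-2C\sum_i\TV(\D_i,\Dhat_i).
\]
\end{corollary}

\begin{proof}
Let $\varepsilon_i=\min\{1,\TV(\D_i,\Dhat_i)/\rho\}$. Then $\Dhat_i=(1-\varepsilon_i)\D_i+\varepsilon_iQ_i$ for some distribution $Q_i$. Let $K$ independently replace each $t_i$ by a sample from $Q_i$ with probability $\varepsilon_i$. This kernel maps $\D$ to $\Dhat$ and has $\delta_K\le\sum_i\varepsilon_i$. Filtering mechanisms for $\Dhat$ through $K$ gives $\OPT(\D)\ge\OPT(\Dhat)-\sum_i\varepsilon_i$. Now apply Theorem~\ref{thm:dsic} and $1/\rho\le C$.
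\end{proof}

With error $\varepsilon$ per agent, the additive loss is $2Cn\varepsilon$. The bound obtained through $\TV(\D,\Dhat)\le n\varepsilon$ is of order $n^2\varepsilon$.

\subsection{Learning from Samples}

The general sample complexity bounds for revenue maximization in~\cite{GW21,GHTZ21} grow with $n$, even if a constant loss per agent is allowed. For that accuracy, and for types of probability at least $\rho$, no dependence on $n$ is needed.

\begin{corollary}\label{cor:learn}
Let $\Dhat$ be an unknown product distribution on $\T$ under which every type has probability at least $\rho$. From $\widetilde O(\rho^{-3}\eta^{-6})$ sampled profiles, one can construct an exactly DSIC and ex-post IR mechanism whose revenue under $\Dhat$ is at least $\OPT(\Dhat)-3\eta n$, in expectation over the samples.
\end{corollary}

\begin{proof}
Given $m$ samples, let $\D_i$ be closest in TV distance to the $i$th empirical marginal, among the distributions whose probabilities are all at least $\rho$. Its distance from $\Dhat_i$ is at most twice that of the empirical marginal, so $\E\,\TV(\D_i,\Dhat_i)\le\sqrt{|\T_i|/m}\le1/\sqrt{\rho m}$. Apply Corollary~\ref{cor:product} with $\alpha\ge1-\eta$ and $m=\lceil4C^2/(\rho\eta^2)\rceil$.
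\end{proof}

\subsection{Weakly Dependent Agents}

Call a distribution $P$ \emph{$\Delta$-dependent} relative to $\D$ if it has full support and $\log(P/\D)$ is $\Delta$-Lipschitz. An MRF on the agents with maximum weighted degree $\Delta/2$, in the sense of~\cite{CO21}, is $\Delta$-dependent relative to the product distribution given by its vertex potentials. Its hyperedges may have any size. For pairwise MRFs on $n$ nodes,~\cite{MMPT23} bound the TV distance to a product by $O(\sqrt{n\Delta})$, which is small only if $\Delta\ll1/n$. Filtering gives a comparison that is free of $n$, of $\rho$, and of the scale of the values.

\begin{theorem}\label{thm:mrf}
Let $P$ and $Q$ be $\Delta$-dependent relative to $\D$; either may equal $\D$. There is a kernel $K$ such that, for every DSIC and ex-post IR mechanism $\mathcal A$,
\[
\Rev(\mathcal A^K,P)\ge e^{-4(\Delta+\sqrt\Delta)}\,\Rev(\mathcal A,Q).
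\]
In particular, $\OPT(P)$ and $\OPT(\D)$ are within a factor $e^{4(\Delta+\sqrt\Delta)}$ of each other.
\end{theorem}

The proof is in Appendix~\ref{app:apps}. Its kernel depends on $P$ and $Q$. Combining it with Theorem~\ref{thm:dsic} shows that, for small $\Delta$, the designer need not know the correlations at all.

\begin{corollary}\label{cor:mrf}
For every $\Dhat$ that is $\Delta$-dependent relative to $\D$,
\[
\Rev(\Mhat,\Dhat)\ge\alpha(1-\eta)e^{-4(\Delta+\sqrt\Delta)}\OPT(\Dhat)-C\Delta n .
\]
\end{corollary}

\begin{proof}
Under $\Dhat$, the law of $t_i$ given $t_{-i}$ is pointwise at least $e^{-\Delta}\D_i$. By averaging, so is its law given $t_1,\dots,t_{i-1}$. Coupling the coordinates one at a time gives $W(\D,\Dhat)\le\Delta n$. Now apply Theorems~\ref{thm:dsic} and~\ref{thm:mrf}.
\end{proof}

\appendix

\section{Proofs missing from Section~\ref{sec:robust}}\label{app:robust}

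\subsection{BIC mechanisms}

\begin{proof}[Proof of Theorem~\ref{thm:bic}]
Set
\[
\gamma=\frac{\eta}{126},\qquad k=\Big\lceil\frac1{\rho^{3}\gamma^{2}}\Big\rceil,\qquad A=\log\frac2{\gamma\rho},\qquad L=\varepsilon nA .
\]
We choose $c_0$ small enough that
\begin{equation}\label{eq:eps}
\frac{A}{\rho\gamma^3}\sqrt{\frac{nkL}{2}}\le\gamma n\qquad\text{and}\qquad\frac{3k}{\rho}\sqrt{\frac{nL}{\gamma}}\le\gamma n .
\end{equation}
Since $k\le2\rho^{-3}\gamma^{-2}$, it suffices that $\varepsilon\le\min\{\rho^5\gamma^{10}/A^3,\ \rho^8\gamma^7/(36A)\}$. This holds for a small absolute constant $c_0$.

\emph{Step 1: reduction to a game.}
A \emph{test} $\theta$ is either the symbol $\mathsf{rev}$ or a profile $\sigma=(\sigma_i)_i$ of maps $\sigma_i:\T_i\to\T_i$. With $u_i,p_i$ referring to $\M$, let $F_\theta=\sum_if_{\theta,i}$, where
\[
f_{\mathsf{rev},i}(y)=p_i(y)-\E_\D p_i,\qquad f_{\sigma,i}(y)=u_i(y_i;y)-u_i(y_i;\sigma_i(y_i),y_{-i}).
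\]
Each $f_{\theta,i}$ takes values in $[-1,2]$. Since $\M$ is BIC, $\E_\D F_\theta\ge0$ for all $\theta$. Let $\mathcal B=\{\Dhat:W(\D,\Dhat)\le\varepsilon n\}$. We will find a kernel $K$ with
\begin{equation}\label{eq:game}
\E_{t\sim\Dhat}\Big[\E_{y\sim K(\cdot\mid t)}F_\theta(y)-2\delta_K(t)\Big]\ge-\eta n\qquad\text{for all }\theta\text{ and all }\Dhat\in\mathcal B .
\end{equation}
This proves the theorem for $\Mhat=\M^K$. The revenue bound follows from $\theta=\mathsf{rev}$, because each excluded agent costs at most $1$. By Lemma~\ref{lem:filter}, the advantage of the truth over $\sigma_i$ for agent $i$ is $\E[\I{i\text{ served}}f_{\sigma,i}(y)]$, where the expectation is under truthful bidding. This is at least $\E f_{\sigma,i}(y)-2\Pr[i\text{ excluded}]$, and summing over $i$ gives the regret bound.

The left side of~\eqref{eq:game} is continuous and concave in $K$ and linear in $\Dhat$. There are finitely many tests, the set $\mathcal B$ is a polytope, and the kernels form a compact convex set. So by the minimax theorem~\cite{Sio58}, it suffices to solve the following problem. We are given a random test $\theta$, and a profile $t$ whose law $\D^\theta$ given $\theta$ lies in $\mathcal B$. We must find a kernel with $\E[F_\theta(y)-2\delta_K(t)]\ge-\eta n$.

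\emph{Step 2: the kernel.}
Let $P^\theta=\D^\theta N_\gamma$. By~\eqref{eq:floor}, $\KL(N_\gamma(\cdot\mid t)\|N_\gamma(\cdot\mid t'))\le A\,d_H(t,t')$. Joint convexity of $\KL$, applied to an optimal coupling of $\D^\theta$ and $\D$, gives $\KL(P^\theta\|\D)\le L$. Apply Lemma~\ref{lem:dissipation} with $P=P^\theta$ and $B=\D$, and call the resulting functions $\ell^\theta_{i,s}$ and $\En^\theta_{i,s}$. After averaging over $\theta$, we can fix $s\in[0,\gamma]$ such that, for $z\sim N_{\gamma+s}(\cdot\mid t)$,
\begin{equation}\label{eq:bicbudget}
\sum_i\E\,\En^\theta_{i,s}(z_{-i})\le L/\gamma .
\end{equation}
Let $Q(\cdot\mid z)$ be the conditional law of $\theta$ given $z$. On input $t$, the kernel $K$ does the following.
\begin{enumerate}[leftmargin=*]
\item Draw $z\sim N_{\gamma+s}(\cdot\mid t)$.
\item Draw $\omega=(\theta_1,\dots,\theta_k)\sim Q(\cdot\mid z)^{\otimes k}$, and let $F_\omega=\frac1k\sum_jF_{\theta_j}$.
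\item Draw $y\sim K_\omega(\cdot\mid z)$, where $K_\omega$ is the tilted kernel with parameters $(F_\omega,\gamma,\rho\gamma^3)$.
\end{enumerate}

\emph{Step 3: the value of the test.}
Given $z$, the test $\theta$ is independent of $(\omega,y)$. Hence $\E F_\theta(y)=\E\bar F_z(y)$, where $\bar F_z=\sum_\theta Q(\theta\mid z)F_\theta$.

When $y_i=a$, the number $f_{\theta,i}(y)$ depends on $\theta$ only through a label in $\T_i\cup\{\mathsf{rev}\}$, namely $\sigma_i(a)$ or $\mathsf{rev}$. For each pair $(i,a)$ there are at most $2/\rho$ labels. So the empirical law of the label in $\omega$ is within expected $\ell_1$ distance $\sqrt{2/(\rho k)}$ of its law under $Q(\cdot\mid z)$. There are at most $n/\rho$ pairs and $|f_{\theta,i}|\le2$. Therefore
\[
\E\max_{y'}|\bar F_z(y')-F_\omega(y')|\le\frac{2n}{\rho}\sqrt{\frac{2}{\rho k}}\le3\gamma n .
\]
The $\theta_j$ are independent given $z$, and each pair $(\theta_j,z)$ is distributed as $(\theta,z)$. So the mutual informations satisfy $I(\omega;z)\le k\,I(\theta;z)$. Writing $P_z$, $P_{z|\omega}$ and $P_{z|\theta}$ for the law and the conditional laws of $z$, we obtain
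\[
\E\,\KL(P_{z|\omega}\|\D)=I(\omega;z)+\KL(P_z\|\D)\le k\,\E\,\KL(P_{z|\theta}\|\D)\le kL .
\]
The last step is the data processing inequality. Let $\Phi_\omega$ be the function $\Phi$ of the kernel $K_\omega$. By Lemma~\ref{lem:tilt}, it is $A/(\rho\gamma^3)$-Lipschitz, it has $\E_\D\Phi_\omega\ge0$, and $\E F_\omega(y)\ge\E\Phi_\omega(z)$. Apply Lemma~\ref{lem:facts}(a) and (b) conditionally on $\omega$, and then Jensen's inequality and~\eqref{eq:eps}. This gives $\E\Phi_\omega(z)\ge-\gamma n$. Hence $\E F_\theta(y)\ge-4\gamma n$.

\emph{Step 4: the excluded agents.}
Let $\mu_i^\omega$ be the measure of Definition~\ref{def:filter} for $K_\omega$, and let $q_i(\omega\mid z_{-i})=\min_cQ^{\otimes k}(\omega\mid c,z_{-i})$. Keeping only the terms in which $z_i$ equals the bid of $i$ gives
\[
\mu_i(y_{-i}\mid t_{-i})\ge e^{-2\gamma}\sum_{z_{-i},\omega}N_{\gamma+s}(z_{-i}\mid t_{-i})\,q_i(\omega\mid z_{-i})\,\mu_i^\omega(y_{-i}\mid z_{-i}).
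\]
Since $q_i(\omega\mid z_{-i})\le Q^{\otimes k}(\omega\mid z)$, it follows that
\begin{equation}\label{eq:composite}
\E\,\delta_K(t)\le2\gamma n+\sum_i\E\Big[1-\sum_\omega q_i(\omega\mid z_{-i})\Big]+\E\,\delta_{K_\omega}(z).
\end{equation}
The function $F_\omega$ has range at most $3n$, so the last term is at most $58\gamma n$ by Lemma~\ref{lem:tilt}(i) and (iii).

For the middle term, let $Q(\cdot\mid z_{-i})$ be the law of $\theta$ given $z_{-i}$. Bayes' rule gives $Q(\theta\mid c,z_{-i})\propto Q(\theta\mid z_{-i})\,\ell^\theta_{i,s}(c,z_{-i})$. For any distributions $Q_*$ and $(Q_c)_c$, we have $\min_cQ_c\ge Q_*-\sum_c(Q_*-Q_c)^+$ pointwise. Apply this to the $k$-fold products, and then use subadditivity of TV distance and Lemma~\ref{lem:facts}(c):
\[
1-\sum_\omega q_i(\omega\mid z_{-i})\le k\sum_c\TV\big(Q(\cdot\mid c,z_{-i}),Q(\cdot\mid z_{-i})\big)\le\frac k\rho\sum_c\D_i(c)\,\E\big[\,|\ell^\theta_{i,s}(c,z_{-i})-1|\ \big|\ z_{-i}\big].
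\]
Take $\tau=\sqrt{L/(\gamma n)}$, which is at most $1$ by~\eqref{eq:eps}. By~\eqref{eq:psi}, \eqref{eq:bicbudget} and~\eqref{eq:eps}, the middle term of~\eqref{eq:composite} is at most
\[
\frac k\rho\Big(\frac{\tau n}{2}+\frac{2L}{\gamma\tau}\Big)\le\frac{3k}{\rho}\sqrt{\frac{nL}{\gamma}}\le\gamma n .
\]
Thus $\E\,\delta_K(t)\le61\gamma n$, and $\E[F_\theta(y)-2\delta_K(t)]\ge-126\gamma n=-\eta n$.
\end{proof}

\subsection{Large type spaces}

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
We arrange that each agent affects the others only through a grid cell, and apply the tilted kernel to the cells.

\emph{Step 1: cells.}
Let $1/\xi\ge2$ be an integer, and partition $[0,1]^d$ into cubes of side $\xi^2$. The density $\phi_i$ of $\D_i$ is at least $e^{-\Lambda}$, so each cell has probability at least $\rho:=e^{-\Lambda}\xi^{2d}$. For a type $a$, let $U_a=(1-\xi)a+[0,\xi]^d\subseteq[0,1]^d$. For a cell $c$, let $U_c=\bigcup_{a\in c}U_a$. All the sets $U_c$ have the same volume.

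Fix $b\in[0,1]^d$. The cells $c$ with $b\in U_c$ lie in a cube of side $\xi/(1-\xi)+2\xi^2\le\xi(1+4\xi)$, and all their points are within $\ell_\infty$ distance $2\xi$ of $b$. Hence, with $\zeta=e^{-(4d+2\Lambda)\xi}$ and $j_c(b)=\zeta\xi^{-d}\I{b\in U_c}$, we have $\sum_c\D_i(c)j_c(b)\le\phi_i(b)$. It follows that
\[
J_i(b\mid c)=j_c(b)+\phi_i(b)-\sum_{c'}\D_i(c')j_{c'}(b)
\]
is a probability density for each $c$. It satisfies $\sum_c\D_i(c)J_i(\cdot\mid c)=\phi_i$, and $J_i(b\mid c)\ge\zeta\xi^{-d}\I{b\in U_a}$ for all $a\in c$.

For a profile $y$ of cells, let $F(y)=\E\,\Rev(\M,b)$, where the $b_i\sim J_i(\cdot\mid y_i)$ are independent. Then $F\in[0,n]$, and its mean under the cell distribution induced by $\D$ is $\Rev(\M,\D)$. Let $K$ be the tilted kernel on cells with parameters $(F,\gamma,\rho\gamma^3)$. By Lemma~\ref{lem:tilt}, $\delta_K\le26\gamma n$.

\emph{Step 2: the mechanism.}
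Given bids $a_1,\dots,a_n$ with cells $t$, draw $y$ and the served agents as in Definition~\ref{def:filter}. Draw $b_i\sim J_i(\cdot\mid y_i)$ independently, and run $\M$ on $b$. \emph{Retain} a served agent $i$ with probability $\zeta\xi^{-d}\I{b_i\in U_{a_i}}/J_i(b_i\mid t_i)$. Agents who are not retained are excluded and pay nothing. A retained agent, with $b_i=(1-\xi)a_i+e_i$, gets her allocation in $\M(b)$ and pays
\[
\frac{p_i(b)-\langle e_i,x_i(b)\rangle}{1-\xi},
\]
where $x_i(b)$ is her expected allocation vector in $\M(b)$.

On the event that $i$ is retained, $(e_i,b_{-i})$ has sub-probability density
\[
\zeta\xi^{-d}\,\I{e_i\in[0,\xi]^d}\sum_{y_{-i}}\mu_i(y_{-i}\mid t_{-i})\prod_{j\ne i}J_j(b_j\mid y_j),
\]
which does not depend on her bid. Given $(e_i,b_{-i})$, the utility of true type $a$ is
\[
\frac{\langle(1-\xi)a+e_i,\ x_i(b)\rangle-p_i(b)}{1-\xi}.
\]
Since $\M$ is DSIC and ex-post IR, this is maximized, and is nonnegative, when $b_i=(1-\xi)a+e_i$, that is, when $a_i=a$. So the mechanism is DSIC and ex-post IR.

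\emph{Step 3: revenue.}
A retained agent pays at least $p_i(b)-2\xi$, and a served agent is retained with probability $\zeta$. By Lemma~\ref{lem:tilt}(i), the revenue at any bid profile with cells $t$ is at least
\[
\Phi(t)-(26\gamma+1-\zeta+2\xi)n\ \ge\ \Phi(t)-\big(26\gamma+(4d+2\Lambda+2)\xi\big)n .
\]
Take $\gamma=\eta/52$ and $1/\xi=\lceil(8d+4\Lambda+4)/\eta\rceil$, so that this is at least $\Phi(t)-\eta n$. Passing from types to cells does not increase $W$. So Lemmas~\ref{lem:tilt}(ii) and~\ref{lem:facts}(a) give the theorem, with $C'=\rho^{-1}\gamma^{-3}\log(2/(\gamma\rho))$. Negative payments can be removed as in Section~\ref{sec:prelims}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Note that $\gamma\le1$. Use the tilted kernel with $F=\Rev(\M,\cdot)$ and $\lambda=\gamma^3$, so that $\kappa(t)\le\gamma^3n$ for all $t$. In place of the minimum over bids in Definition~\ref{def:filter}, we use an average. With $G$ and $w$ as in the proof of Lemma~\ref{lem:tilt}, let $\nu_{i,s}(\cdot\mid t_{-i})$ be the distribution on $\T_{-i}$ proportional to $\sum_c\D_i(c)G(c,\cdot)$. It does not depend on $t_i$.

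The mechanism draws $s$ and $y\sim K_s(\cdot\mid t)$, and runs $\M$ on $y$. It serves an agent with $y_i=t_i$ with probability $\min\{1,\nu_{i,s}(y_{-i}\mid t_{-i})/K_s(y\mid t)\}$. The other agents are excluded and pay nothing. This mechanism is ex-post IR.

\emph{Regret.}
Given $s$, and whatever $i$ bids, the probability that she is served against $y_{-i}$ is at most $\nu_{i,s}(y_{-i}\mid t_{-i})$. Since $\M$ is DSIC and ex-post IR, no bid gives her more than
\[
\E_s\sum_{y_{-i}}\nu_{i,s}(y_{-i}\mid t_{-i})\,u_i(t_i;t_i,y_{-i}).
\]
Bidding truthfully gives the same sum with $\nu_{i,s}$ replaced by $\min\{\nu_{i,s},K_s(t_i,\cdot\mid t)\}$. As truthful utilities lie in $[0,1]$, her regret is at most the probability that she is excluded at $t$.

Given $s$, that probability is at most $P_s(y_i\ne t_i)$ plus the TV distance between $\nu_{i,s}$ and the law of $y_{-i}$ under $P_s=K_s(\cdot\mid t)$. By Lemma~\ref{lem:facts}(c), \eqref{eq:key} and~\eqref{eq:psi}, this distance is at most
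\[
\E_{P_s}\sum_c\D_i(c)\,|G(c)/w-1|\le2\gamma+8\,\E_{P_s}\En_{i,s}/\gamma .
\]
By Lemma~\ref{lem:tilt}(iv) and~\eqref{eq:budget}, the expected number of excluded agents is therefore at most
\[
4\gamma n+4\kappa(t)+2\gamma n+8\kappa(t)/\gamma^2\le18\gamma n .
\]
This proves (a). With Lemma~\ref{lem:tilt}(i), it also gives $\Rev(\Mhat,t)\ge\Phi(t)-18\gamma n$.

\emph{Revenue.}
Couple $t\sim\D$ and $t'\sim\Dhat$ so that $S=\{i:t_i\ne t'_i\}$ has $\E|S|\le\varepsilon n$. For a fixed set $A\subseteq[n]$, let $Z_A(t)$ be the expectation of $Z$ when the coordinates of $t$ in $A$ are redrawn from $\D$. Then $\E_\D[Z/Z_A]=1$. The first inequality in~\eqref{eq:floor}, together with stationarity, gives $Z(t')\ge(\gamma/2)^{|S|}Z_S(t)$.

Let $\pi$ be the law of $S$. By Jensen's inequality,
\[
\E\log\frac{\pi(S)Z(t)}{Z_S(t)}\le\log\sum_A\pi(A)\,\E_\D\frac{Z(t)}{Z_A(t)}=0 .
\]
So $\E\log Z_S(t)$ is at least $\E\log Z(t)$ minus the entropy of $S$. By subadditivity and concavity of entropy, the latter is at most $\varepsilon n\log(e/\varepsilon)=\gamma^4n$. Moreover $\log(2/\gamma)\le\log(e/\varepsilon)$, so $\E|S|\log(2/\gamma)\le\gamma^4n$. Hence
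\[
\E\,\Phi(t')\ge\E_\D\Phi-2\gamma^4n/\lambda\ge\Rev(\M,\D)-2\gamma n,
\]
which proves (b).
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Agents $1,\dots,m$ have types $\lo,\hi_0,\hi_1$ with probabilities $\frac12,\frac14,\frac14$. Agent $0$ has types $\hi_0,\hi_1$ with equal probability. The \emph{parity} of a profile is its number of entries $\hi_1$, modulo $2$. An allocation is a pair $(z,S)$, where $z\in\T$ and $S$ is a set of agents. Agents outside $S$ have value $0$. The value of an agent $i\in S$ is given by the following table.
\[
\begin{array}{c|cccc}
 & z_i=\hi_b & z_i=\hi_{1-b} & z_i=\lo,\ z\text{ has parity }b & z_i=\lo,\ z\text{ has parity }1-b\\\hline
\text{type }\hi_b & 3&0&2&1\\
\text{type }\lo & 0&0&1&1
\end{array}
\]
This environment is downward-closed. Let $\D^b$ be $\D$ conditioned on parity $b$. Under $\D$, the parity is uniform and independent of $t_1,\dots,t_m$. So $\D=\frac12(\D^0+\D^1)$, and $\D^b$ arises from $\D$ by rewriting $t_0$.

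Consider the mechanism $\M^*$ that chooses $(t,\text{all agents})$. Agent $0$ pays $3$, and type $\lo$ pays $1$. An agent $i\ge1$ of type $\hi_b$ pays $2$ if $t$ is even and $3$ if $t$ is odd. If she bids $\lo$ instead, the new profile has parity $b$ exactly when $t$ is even, so her utility does not change. Every other lie yields value $0$. Thus $\M^*$ is DSIC and ex-post IR. Its revenue is $3+7m/4$ under $\D$, and $3+2m$ under $\D^1$. Running it with the bid of agent $0$ flipped, and excluding that agent, earns $2m$ under $\D^0$. This proves (c).

Now let $\M$ be any DSIC and ex-post IR mechanism. Let $\beta(t)$ be the probability that it does not choose $(t,\text{all agents})$ on bids $t$, and let $\bar\beta=\E_\D\beta$. For $i\ge1$, let $A_{i,b}(t_{-i})$ be the probability that, on bids $(\lo,t_{-i})$, it chooses a pair $(z,S)$ with $i\in S$, $z_i=\lo$, and $z$ of parity $b$. Type $\hi_b$ values every allocation at least as much as type $\lo$ does, and values these allocations by $1$ more. So DSIC and IR give
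\begin{equation}\label{eq:rent}
u_i(\hi_b;\hi_b,t_{-i})\ge A_{i,b}(t_{-i}).
\end{equation}
Type $\lo$ receives expected value $A_{i,0}+A_{i,1}$ against $t_{-i}$. Let $v_i$ denote the realized value of agent $i$. By~\eqref{eq:rent}, her expected utility under $\D$ is at least $\frac14\E[A_{i,0}+A_{i,1}]=\frac12\E[\I{t_i=\lo}v_i]$. Revenue is welfare minus utility, so
\[
\Rev(\M,\D)\le\E\sum_{i=0}^m\big(1-\tfrac12\I{t_i=\lo}\big)v_i\le3+\frac{7m}{4}-\frac{\bar\beta}{2}.
\]
The last step holds because $(t,\text{all agents})$ maximizes every term of the sum, and any other allocation lowers some term by at least $1/2$. Together with $\M^*$, this proves (a).

Under the hypothesis of (b) we get $\bar\beta\le1/16$. At an even profile with $t_i=\hi_b$, the profile $(\lo,t_{-i})$ has parity $b$. So by~\eqref{eq:rent}, agent $i$ has utility at least $1-\beta(\lo,t_{-i})$. Since $\D^0\le2\D$ pointwise,
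\[
\E_{\D^0}\big[\I{t_i\ne\lo}\beta(\lo,t_{-i})\big]\le\E_\D\beta(\lo,t_{-i})\le2\bar\beta\le\tfrac18 .
\]
Thus each agent $i\ge1$ has expected utility at least $3/8$ under $\D^0$. The expected welfare is at most $3+2m$. Hence $\Rev(\M,\D^0)\le3+13m/8=\OPT(\D)-m/8$.
\end{proof}

\section{Proofs missing from Section~\ref{sec:apps}}\label{app:apps}

\begin{proof}[Proof of Theorem~\ref{thm:mrf}]
If $\Delta=0$ then $P=Q$, and the identity kernel works. Otherwise let $\gamma=\Delta+\sqrt\Delta$, which may exceed $1$ in this proof. Write $N=N_\gamma$ and $Ng(t)=\sum_yN(y\mid t)g(y)$.

Sinkhorn's theorem~\cite{Sin67} states that the rows and columns of a positive matrix can be rescaled to have any prescribed positive sums with equal totals. So there are positive functions $f,g$ on $\T$ such that
\[
\pi(t,y)=f(t)\,\D(t)N(y\mid t)\,g(y)
\]
has marginals $P$ and $Q$. By reversibility, this means that $f\cdot Ng=P/\D$ and $g\cdot Nf=Q/\D$.

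We first show that $f$ and $g$ vary slowly. Let $1+x$ be the largest ratio of two values of $f$, or of two values of $g$, at profiles that differ in one coordinate. Fix $i$ and $t_{-i}$, and let $h(r)=\sum_{y_{-i}}N(y_{-i}\mid t_{-i})g(r,y_{-i})$. Then $\max h\le(1+x)\min h$, and $Ng(a,t_{-i})=e^{-\gamma}h(a)+(1-e^{-\gamma})\E_{\D_i}h$. Hence, for all $a,a'$,
\[
\frac{Ng(a,t_{-i})}{Ng(a',t_{-i})}\le1+e^{-\gamma}\,\frac{\max h-\min h}{\min h}\le1+e^{-\gamma}x .
\]
The same holds for $Nf$. The two marginal equations now give $1+x\le e^\Delta(1+e^{-\gamma}x)$, that is, $x(1-e^{-\sqrt\Delta})\le e^\Delta-1$. Using $1/(1-e^{-u})\le1+1/u$ and then Bernoulli's inequality,
\[
1+x\le1+(e^\Delta-1)\big(1+1/\sqrt\Delta\big)\le e^{\Delta+\sqrt\Delta}=e^\gamma .
\]
So each of $f$, $g$ and $Ng$ changes by a factor of at most $e^\gamma$ when one coordinate changes.

Let $K(y\mid t)=\pi(t,y)/P(t)=N(y\mid t)g(y)/Ng(t)$. Since $N(a\mid a)\ge e^{-\gamma}$, the bounds on $g$ and $Ng$ give
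\[
P(t)\,\mu_i(y_{-i}\mid t_{-i})\ge e^{-3\gamma}f(t)\,\D(t)\,N(y_{-i}\mid t_{-i})\,g(t_i,y_{-i}).
\]
On the other hand, the bound on $f$ and the identity $\sum_a\D_i(a)N(t_i\mid a)=\D_i(t_i)$ give
\[
\sum_a\pi\big((a,t_{-i}),(t_i,y_{-i})\big)\le e^{\gamma}f(t)\,\D(t)\,N(y_{-i}\mid t_{-i})\,g(t_i,y_{-i}).
\]
Comparing the two and summing over $t_{-i}$,
\[
\sum_{t_{-i}}P(t)\,\mu_i(y_{-i}\mid t_{-i})\ge e^{-4\gamma}Q(t_i,y_{-i}).
\]
Multiply by the payment $p_i(t_i,y_{-i})\ge0$ of $\mathcal A$, and sum over $i$, $t_i$ and $y_{-i}$. By Lemma~\ref{lem:filter}, this gives $\Rev(\mathcal A^K,P)\ge e^{-4\gamma}\Rev(\mathcal A,Q)$, and $\mathcal A^K$ is DSIC and ex-post IR. Applying the result to the pairs $(P,\D)$ and $(\D,P)$ gives the comparison of the optima.
\end{proof}

\end{document}
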